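# A Dimension Threshold for Stationarity in Matérn Bayesian Optimization with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*— The necessary-optimality Bayesian optimization (NOBO) method of Makrygiorgos, Paulson and Mesbah comes with a bound on its cumulative violation of the first-order optimality conditions. This paper asks how far such guarantees can be improved by any algorithm, even one that ignores regret. We consider a cube of fixed dimension $d$, an objective in a Matérn ball of smoothness $\nu>1$, and values and gradients observed in Gaussian noise. We prove that violation $\varepsilon$ can be reached with $\tilde O(\varepsilon^{-2})$ queries if and only if $d\le3$. For every $d\ge4$ and every finite $\nu$, polynomially more queries are necessary. The cumulative problem becomes hard earlier: its minimax violation over $T$ rounds exceeds $\sqrt T$ by a power of $T$ for every $d\ge3$. The exact exponents in these hard cases, and the cumulative rate for $d=2$, remain open.**

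## I. Introduction

Noisy gradients are often available in policy search and controller tuning, and they allow an optimizer to measure how far its queries are from stationarity. Makrygiorgos, Paulson and Mesbah [1] build this measurement into Bayesian optimization. Besides a regret bound, they prove that the cumulative violation $V_T$ of the Karush–Kuhn–Tucker (KKT) conditions is $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain of the kernels modeling the partial derivatives. For squared exponential kernels this is $\sqrt T$ up to logarithms. For a Matérn objective of smoothness $\nu$, the known order of $\gamma_T$ [2, Table 1] makes it $O(T^{1/2+d/(2\nu-2+d)})$. Since stationarity is a local property, it is unclear whether any excess over $\sqrt T$ is necessary.

Existing lower bounds do not decide this question. Those for kernel bandits [2], [3] concern global optimality. Stochastic gradient methods find $\varepsilon$-stationary points of functions with Lipschitz gradient in $O(\varepsilon^{-4})$ queries [4], but the matching lower bound [5] needs a dimension that grows with $1/\varepsilon$. The fixed-dimension theory was developed for exact oracles [6], [7], [8]; see [9], [10] for recent work. For Lipschitz gradients, an exact-oracle lower bound cannot exceed the $O(\varepsilon^{-2})$ cost of gradient ascent. Recent guarantees for local Bayesian optimization [11] use function values only.

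Here, we identify the dimensions in which finding a stationary point costs no more, up to logarithms, than measuring one gradient. Let $N^\star(\varepsilon)$ be the minimax number of queries needed to reach violation $\varepsilon$, and let $V_T^\star$ be the minimax cumulative violation. For a Matérn ball with $\nu>1$ on a cube, under Gaussian noise, we obtain the following orders.

| | $N^\star(\varepsilon)$ | $V_T^\star$ |
|---|---|---|
| $d=1$ | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\sqrt T)$ |
| $d=2$ | $\tilde\Theta(\varepsilon^{-2})$ | between $\sqrt T$ and $\tilde O(T^{2/3})$ |
| $d=3$ | $\tilde\Theta(\varepsilon^{-2})$ | between $T^{1/2+1/(64\nu+98)}$ and $\tilde O(T^{2/3})$ |
| $d\ge4$ | between $\varepsilon^{-2-\kappa}$ and $\tilde O(\varepsilon^{-2-(d-3)/\nu})$ | at least $T^{(1+\kappa)/(2+\kappa)}$ |

The last row holds for every positive $\kappa$ below

$$\kappa_d=\frac{2(d-3)^2}{(2\nu+1)(d^2-3)}.\tag{1}$$

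The upper bound adapts the trapping methods of Bubeck and Mikulincer [7] and Hollender and Zampetakis [8], with accumulated penalties as in the Borwein–Preiss variational principle [12]. It reconstructs the objective on the walls of the trap by integrating noisy gradients. The lower bounds draw on hidden paths for local search [6], [13] and on round-by-round revelation arguments from parallel optimization [14]. Their new ingredient is a ridge that alternates between thin threads and wide, nearly flat beads, so that an algorithm following it repeatedly loses the trail.

## II. Problem Statement

### A. Function class and observations

Let $X=[0,1]^d$, and let $\mathcal F$ be the ball of radius $B>0$ in the reproducing kernel Hilbert space of a Matérn kernel on $\mathbb R^d$ with smoothness $\nu>1$. The norm of this space is equivalent to the Sobolev norm [15, Ch. 10] given by

$$\|f\|^2_{H^{\nu+d/2}}=\int(1+|\xi|^2)^{\nu+d/2}|\hat f(\xi)|^2\,d\xi.\tag{2}$$

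The partial derivatives of $f\in\mathcal F$ therefore lie in a Matérn ball of smoothness $\nu-1$, so [1, Assumption 1] holds.

In round $t$, a possibly randomized algorithm selects $x_t\in X$. It observes $Df(x_t)=(f(x_t),\nabla f(x_t))$ plus independent $\mathcal N(0,R^2I_{d+1})$ noise, where $R>0$. The parameters of the problem are known.

Constants $c,C>0$ may depend on these parameters and on fixed exponents, and may change between lines. We write $|\cdot|$ for the Euclidean norm. The notation $\tilde O$ hides logarithmic factors.

*Lemma 1:* Every $f\in\mathcal F$ satisfies $|\nabla f|\le C$ and $|\nabla f(x)-\nabla f(x')|\le C|x-x'|^{\nu'}$, where $\nu'=\min\{\nu-1,1\}/2$. On each cube of side $h\le1$, it is uniformly within $Ch^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

*Proof:* Put $j=\lfloor\nu\rfloor+1$. Cauchy–Schwarz and (2) give

$$\int(1+|\xi|)^{1+\nu'}|\hat f|\le C,\qquad\int_{|\xi|>1/h}|\hat f|\le Ch^\nu,\qquad\int_{|\xi|\le1/h}|\xi|^j|\hat f|\le Ch^{\nu-j}.$$

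The first bound proves the claims about $\nabla f$. For the last claim, discard the frequencies above $1/h$ and apply Taylor's theorem to the remaining function. ■

### B. Performance metrics

The multipliers selected in [1] satisfy complementarity, so they define a vector $n_t$ in the outward normal cone $N_X(x_t)$. We let the algorithm select $n_t$ directly, and set

$$v_t=\|\nabla f(x_t)-n_t\|_1,\qquad V_T=\sum_{t=1}^Tv_t.$$

The smallest possible violation at $x$ is the residual

$$\rho_f(x)=\min_{n\in N_X(x)}\|\nabla f(x)-n\|_1=\max_e\nabla f(x)^\top e,\tag{3}$$

where $e$ ranges over feasible directions at $x$ with $\|e\|_\infty\le1$. The equality can be checked coordinate by coordinate.

*Definition 1:* $N^\star(\varepsilon)$ is the least number of queries with which some algorithm returns, for every $f\in\mathcal F$ and with probability at least $2/3$, a pair $\hat x\in X$, $\hat n\in N_X(\hat x)$ of violation at most $\varepsilon$. Also, $V_T^\star=\inf\sup_{f\in\mathcal F}\mathbb EV_T$, with the infimum over all algorithms.

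In every dimension, for small $\varepsilon$ and large $T$,

$$N^\star(\varepsilon)\ge c\varepsilon^{-2},\qquad V_T^\star\ge c\sqrt T.\tag{4}$$

To see this, take the two functions equal on $X$ to $\pm A$ times the first coordinate. Their residuals equal $A$ except on opposite facets. When $TA^2\le cR^2$, Pinsker's inequality bounds the total variation between the two runs by $1/4$. The two probabilities that a selected point misses the correct facet then sum to at least $3/4$. Taking $A=2\varepsilon$ or $A=c/\sqrt T$ gives (4).

## III. Trapping with Integrated Gradients

Estimating an increment of $f$ over distance $h$ to accuracy $\varepsilon$ takes about $(h/\varepsilon)^2$ noisy gradients. A hyperplane contains about $h^{1-d}$ cells of side $h$, so scanning it costs about $h^{3-d}\varepsilon^{-2}$. The next lemma makes this precise. Write $e_d=\max\{d-3,0\}/\nu$.

*Lemma 2:* Let $Q\subseteq X$ be an axis-parallel cube of side $r$, let $x\in Q$, and let $S$ be a slice of $Q$ obtained by fixing one coordinate. For $\eta,\delta\in(0,1/2)$, one can estimate $f-f(x)$ uniformly on $S$ to accuracy $\eta r$, with probability at least $1-\delta$, using $\tilde O(\eta^{-2-e_d})$ queries.

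*Proof:* Let $J\ge1$ be the least integer with $2^{-J\nu}\le c\eta$. For $0\le j\le J$, let $G_j$ be the grid on $S$ of mesh $r2^{-j}/\lfloor\nu\rfloor$. Link each point of $G_0$ to $x$, and each point of $G_j$, $j\ge1$, to a nearest point of $G_{j-1}$. Level $j$ has at most $C2^{j(d-1)}$ links, each of length at most $Cr2^{-j}$.

For a link $[z,z']$, query a uniform random point of the segment and take the inner product of the observed gradient with $z'-z$. The result has mean $f(z')-f(z)$. Since $\nabla f$ is bounded, it is sub-Gaussian with parameter $Cr2^{-j}$. Average

$$m_j=\left\lceil C4^{-j}J^2\eta^{-2}\log\frac1{\eta\delta}\right\rceil$$

such results. By a union bound, all link errors are at most $c\eta r/(J+1)$ with probability at least $1-\delta$. Summing along links then estimates $f-f(x)$ on $G_J$ to accuracy $c\eta r$.

On each subcube of $S$ of side $r2^{-J}$, interpolate these estimates by a polynomial of degree $\lfloor\nu\rfloor$ in each variable. The interpolation operator has bounded norm and reproduces the polynomials of Lemma 1. Its error is therefore at most $C(c\eta r+r^\nu2^{-J\nu})\le\eta r$ when $c$ is small.

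Since $\nu>1$, we have $4^{-J}\eta^{-2}\ge c$, so rounding up $m_j$ costs only a constant factor. The total number of queries is

$$\tilde O\Big(\eta^{-2}\sum_{j=0}^J2^{j(d-3)}\Big)=\tilde O(\eta^{-2-e_d}).\qquad■$$

**Algorithm 1** Trapping with integrated gradients.

**Input:** Accuracy $\varepsilon$ and failure probability $\delta$. Set $K=\lceil C\log(1/\varepsilon)\rceil$, $\eta=\varepsilon/(3K)$, $X_0=X$ and $\pi_0\equiv0$, and choose any $x^0\in X$.

1. For $k=0,\dots,K-1$, with $r_k=2^{-k}$:
   - Let $\Gamma_k$ consist of $x^k$ and the $3d$ slices of $X_k$ at relative coordinates $1/4$, $1/2$ and $3/4$.
   - Estimate $f-f(x^k)$ on $\Gamma_k$ to accuracy $\eta r_k/64$.
   - Let $x^{k+1}$ maximize this estimate minus $\pi_k$ over $\Gamma_k$. Set $\pi_{k+1}=\pi_k+\eta\|\cdot-x^{k+1}\|_\infty$.
   - Form $X_{k+1}$ by keeping, in each coordinate, the relative interval $[0,\frac12]$, $[\frac14,\frac34]$ or $[\frac12,1]$ of $X_k$, according as that relative coordinate of $x^{k+1}$ lies in $[0,\frac38]$, $(\frac38,\frac58)$ or $[\frac58,1]$.
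2. Let $\hat x$ be a vertex of $X_K$ lying on every facet of $X$ that $X_K$ meets.
3. Estimate $\nabla f(\hat x)$ to $\ell_1$ accuracy $\varepsilon/6$ by averaging. Return $\hat x$ and a point $\hat n\in N_X(\hat x)$ nearest to the estimate in $\ell_1$.

*Theorem 1:* Let $d\ge1$, $\nu>1$ and $\varepsilon,\delta\in(0,1/2)$. For every $f\in\mathcal F$, Algorithm 1 uses $\tilde O(\varepsilon^{-2-e_d})$ queries and returns a pair of violation at most $\varepsilon$ with probability at least $1-\delta$.

*Proof:* Divide $\delta$ among the $3dK+1$ estimates. Lemma 2 gives the query count, and we may suppose that all estimates are accurate.

Put $F_k=f-\pi_k$. Call a facet of $X_k$ *internal* if it is not contained in $\partial X$. We claim that

$$F_k\le F_k(x^k)-\eta r_k/16\quad\text{on all internal facets of }X_k.\tag{5}$$

This is vacuous for $k=0$. For the induction step, note that

$$F_{k+1}(x^{k+1})=F_k(x^{k+1})\ge\max_{\Gamma_k}F_k-\eta r_k/32.$$

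An internal facet of $X_{k+1}$ is of one of two kinds. If it lies in an internal facet of $X_k$, then $F_{k+1}\le F_k(x^k)-\eta r_k/16$ on it. Otherwise it lies in $\Gamma_k$, at $\ell_\infty$ distance at least $r_k/8$ from $x^{k+1}$, and $F_{k+1}\le\max_{\Gamma_k}F_k-\eta r_k/8$ on it. Both cases give (5) for $k+1$.

A maximizer $\bar x$ of $F_K$ over $X_K$ thus avoids the internal facets, so it is a local maximizer over $X$. The penalty $\pi_K$ is $K\eta$-Lipschitz in $\ell_\infty$, and (3) gives $\rho_f(\bar x)\le\varepsilon/3$.

By construction, $N_X(\bar x)\subseteq N_X(\hat x)$. Lemma 1 then yields $\rho_f(\hat x)\le\varepsilon/3+C2^{-K\nu'}\le2\varepsilon/3$. Step 3 adds at most $\varepsilon/3$. ■

*Corollary 1:* For $\nu>1$, we have $V_T^\star=\tilde O(T^{(2+e_d)/(3+e_d)})$. If $d=1$, then $V_T^\star=\tilde O(\sqrt T)$.

*Proof:* Clip the gradient estimates used to select multipliers at the bound of Lemma 1, so that $v_t\le C$ always. Run Algorithm 1 with $\delta=1/T$ and $n_t=0$, then repeat its output. This gives $\mathbb EV_T=\tilde O(\varepsilon^{-2-e_d}+\varepsilon T)$. Take $\varepsilon=T^{-1/(3+e_d)}$.

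For $d=1$, use ordinary noisy bisection. Keep an interval whose left end is $0$ or has $f'>0$, and whose right end is $1$ or has $f'<0$. Such an interval contains a KKT point. Query its midpoint until the confidence interval for $f'$, of half-width $C\sqrt{(\log T)/j}$ after $j$ repetitions, excludes zero. Then keep the appropriate half.

With probability at least $1-1/T$, all confidence intervals are valid. A midpoint queried $j\ge2$ times then has $|f'|\le C\sqrt{(\log T)/(j-1)}$, so each midpoint contributes at most $C\sqrt{T\log T}$ to $V_T$. After $C\log T$ halvings, the endpoint chosen as in Step 2 has residual at most $1/T$. Repeating it, with multipliers selected from the running gradient average, costs a further $C\sqrt{T\log T}$. ■

These procedures are local. Unlike NOBO, they carry no regret guarantee.

## IV. Lower Bounds Beyond Dimension Three

In this section, we construct a ridge that rises slowly through a falling background and has near-stationary points only at its far end. A thin ridge alone is easy to follow, because its steep sides stand out from the noise. We therefore interrupt it with wide beads. On a bead, only a weak slope indicates where the next thread begins. That thread then travels far enough to hide the next bead.

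### A. A family of hard objectives

The construction applies for $d\ge3$. Translate $X$ to $[0,1]\times[-\frac12,\frac12]^{d-1}$ and write $x=(s,y)$. Fix $1<p<q$. For a large integer $L$, set

$$a=c_0/L,\qquad b=L^{-p},\qquad w=L^{-q}.$$

All $o(\cdot)$ terms refer to $L\to\infty$. Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Define

$$\phi(y)=1-\sigma(|y|-1),\qquad\psi(y)=\int_{|y|}^\infty\sigma(r/w)\big(1-\sigma(r/b-5)\big)\,dr.$$

Both functions are smooth and radially nonincreasing. The plateau $\phi$ equals $1$ for $|y|\le1$ and vanishes for $|y|\ge5/3$. The cone $\psi$ is $1$-Lipschitz, has radial slope $-1$ for $w\le|y|\le5b$, and vanishes for $|y|\ge6b$.

For $k=1,\dots,L$, draw $\omega_k=(u_k,z_k,u_k')$ with all coordinates independent. The coordinates of $z_k$ are uniform on $100b\mathbb Z\cap[-a,a]$. Those of $u_k$ and $u'_k$ are uniform on $100w\mathbb Z\cap[-b/\sqrt d,b/\sqrt d]$. Set $z_0=u_0'=0$.

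Divide $[0,1]$ into $L$ equal *stages*, and each stage into eight equal *phases*. Within stage $k$, put $\sigma_i(s)=\sigma(8(Ls-k+1)-i+1)$, which rises from $0$ to $1$ during phase $i$. Define the center line $\zeta$ of the ridge by

$$\zeta_i=(1-\bar\sigma_i)\big(z_{k-1}+(1-\sigma_1)u'_{k-1}+\sigma_1u_k\big)_i+\bar\sigma_i(z_k+u_k')_i,$$

where $\bar\sigma_1=\sigma_4$ and $\bar\sigma_i=\sigma_6$ for $i\ge2$. Thus $\zeta$ moves near $z_{k-1}$ in phase 1 and travels to $z_k+u_k'$ in phases 4 and 6. Choose $c_0$ small enough that $|\zeta'|\le1/2$ for large $L$.

Within each stage, let $\alpha(s)\in[0,1]$ be smooth, equal to $0$ in phase 1 and to $1$ from the last third of phase 2 onward, with $|\alpha'|\le CL$. In this section, $\alpha=\sigma_2$. On stage $k$, define

$$g=g^{\rm base}+g^{\rm old}+g^{\rm thread}+g^{\rm new}+g^{\rm guide},\tag{6}$$

where

$$\begin{aligned}
g^{\rm base}&=-s-\tfrac12\sqrt{b^2+|y|^2},\\
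g^{\rm old}&=(1+3s)(1-\alpha)\,\phi\big((y-z_{k-1})/(2b)\big),\\
g^{\rm thread}&=(1+3s)(\alpha-\sigma_8)\,\phi\big((y-\zeta)/w\big),\\
g^{\rm new}&=(1+3s)\,\sigma_8\,\phi\big((y-z_k)/(2b)\big),\\
g^{\rm guide}&=\psi(y-\zeta).
\end{aligned}$$

The terms $g^{\rm old}$ and $g^{\rm new}$ are the beads. The formulas for consecutive stages agree near their common endpoint, so $g$ is smooth. Define the target set

$$\mathcal T=\{(1,y):|y-z_L-u_L'|<w\}.$$

*Lemma 3:* For large $L$ and any $\alpha$ as above, $\rho_g\ge1/4$ on $X\setminus\mathcal T$.

*Proof:* The weights $1-\alpha$, $\alpha-\sigma_8$ and $\sigma_8$ are nonnegative and sum to one. Whenever a bead has positive weight, its center is within $b$ of $\zeta$. By (3), it suffices to exhibit a feasible ascent direction in each of three regions.

If $|y-\zeta|<w$, the beads and the thread sum to $1+3s$ near $x$. Hence $\partial_sg\ge2-|\zeta'|\ge3/2$. Increasing $s$ is feasible unless $x\in\mathcal T$.

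If $w\le|y-\zeta|\le5b$, move $y$ toward $\zeta$ at unit speed. The guide increases at rate $1$, the base decreases at rate at most $1/2$, and the thread does not decrease. A bead centered at $z$ has nonzero $y$-gradient only where $|y-z|\ge2b$. There $(y-z)^\top(y-\zeta)>0$, so the bead does not decrease either.

If $|y-\zeta|>5b$, the beads and the thread vanish near $x$, and $\partial_sg\le-1/2$. Decreasing $s$ is feasible unless $s=0$. In that case $\zeta=0$, and moving $y$ toward $0$ increases the base at rate at least $1/4$ without decreasing the guide. ■

We next separate what can be known about $g$ at stage $k$. Write

$$Dg=M_k+W_k+H_k,\tag{7}$$

with a revealed part $M_k$, a weak part $W_k$ and a hidden remainder $H_k$, as follows:

- On stages before $k$, set $M_k=Dg$ and $W_k=0$.
- On stage $k$, set $M_k=D(g^{\rm base}+g^{\rm old})$ and $W_k=Dg^{\rm guide}$.
- On later stages, set $M_k=Dg^{\rm base}$ and $W_k=0$.

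Then $M_k$ is determined by $\omega_{<k}$, while $W_k$ is determined by $\omega_{\le k}$ and satisfies $|W_k|\le2$.

For a fixed $x$ in stage $j\ge k$, define two events:

- $E_w$: $s$ lies in phases 2–8 and $|y-\zeta(s)|\le4w$.
- $E_b$: $y$ is within $16b$ of $z_j$, or $j>k$ and $y$ is within $16b$ of $z_{j-1}$ or $\zeta(s)$.

*Lemma 4:* Conditionally on $\omega_{<k}$, we have $\mathbb P(E_w)\le C(w/b)^{d-1}$ and $\mathbb P(E_b)\le C(bL)^{d-1}$. In phases 7–8, also $\mathbb P(E_w)\le C(wL)^{d-1}$.

*Proof:* In phases 2–8, each coordinate of $\zeta$ contains the corresponding coordinate of $u_j$ or $u_j'$ with coefficient at least $1/2$. It therefore falls in a given interval of length $8w$ with probability at most $Cw/b$. Independence of the coordinates gives the first bound.

The same argument at scale $b$, using $z_j$ and, when $j>k$, also $z_{j-1}$, gives the second bound. In phases 7–8, $\zeta=z_j+u_j'$ is uniform on a $100w$-separated set of at least $c(a/w)^{d-1}$ points, which gives the third. ■

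### B. An information bound

The next lemma shows that, when the hidden part is small on average, an algorithm run on $Ag$ advances at most one stage every $R^2/A^2$ queries. Part (b) will be used in Section V.

*Lemma 5:* Let $g$ be a smooth function determined by independent variables $\omega_1,\dots,\omega_L$. Suppose that:

- $\rho_g\ge1/4$ outside a set $\mathcal T$ determined by $\omega_L$, with $\sup_x\mathbb P(x\in\mathcal T)=o(1)$;
- for each $k<L$, (7) holds with $M_k$ determined by $\omega_{<k}$, with $W_k$ determined by $\omega_{\le k}$, and with $|W_k|\le2$.

Let $\rho_k(x)$ be the $\ell_1$ distance from the gradient part of $M_k(x)$ to $N_X(x)$. For a fixed $\theta>1$, put

$$h_k(x)=\mathbb E\big[|H_k(x)|^{2\theta}\,\big|\,\omega_{<k}\big]^{1/\theta}.$$

Run any algorithm on $f=Ag$ for $T$ rounds, where $0<A\le R$, $m=\lfloor R^2/A^2\rfloor$ and $m\le T\le(L-1)m$. The following statements hold, with hypotheses understood uniformly in $k$, $x$ and $\omega_{<k}$.

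(a) If $h_k=o(1/L)$, then with probability $1-o(1)$ the output misses $\mathcal T$ and $V_T\ge AT/8$.

(b) If $h_k\le o(L^{-2})(1+\rho_k)$, then $V_T\ge AT/8$ with probability $1-o(1)$.

*Proof:* Divide the rounds into blocks of length $m$, and let $k(t)=\lceil t/m\rceil$. Let $\mathbb P$ be the true joint law of $\omega$ and the run. Let $\mathbb Q$ be the law when observations in block $k$ instead have mean $A(M_k+W_k)(x_t)$.

Under $\mathbb Q$, the run is independent of $\omega_L$. By Markov's inequality, with $\mathbb Q$-probability $1-o(1)$,

$$\text{the output and at least }T/2\text{ of the queries miss }\mathcal T.\tag{8}$$

In case (a), set $\beta_t=1$. In case (b), put $c_t=1+\rho_{k(t)}(x_t)$ and $K_0=3+3\sqrt d$, and define

$$\beta_t=\min\Big\{1,\ \Big(K_0T-\sum_{i<t}\beta_ic_i\Big)\Big/c_t\Big\}.$$

Then $\sum_t\beta_tc_t\le K_0T$. Let $\tau$ be the first round with $\beta_t<1$, with $\tau=\infty$ if there is none. Set

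$$Z_k=\sum_{t:\,k(t)=k}\beta_t|H_k(x_t)|^2,\qquad Z=\sum_kZ_k.$$

We first show that $\mathbb E_{\mathbb Q}Z=o(m)$. Let $\mathbb Q_k$ be the law of $\omega$ and the first $k$ blocks obtained from $\mathbb Q$ by omitting $W_k$ in block $k$. Under $\mathbb Q_k$, the variables $\omega_{\ge k}$ are independent of $\omega_{<k}$, the queries and the weights taken together. Conditional Minkowski's inequality therefore gives, in either case,

$$\|Z_k\|_{L^\theta(\mathbb Q_k)}=o(m/L).$$

On the first $k$ blocks, $d\mathbb Q/d\mathbb Q_k$ is a Gaussian likelihood ratio for at most $m$ predictable shifts, each of standardized norm at most $2A/R$. With $\theta'=\theta/(\theta-1)$, successive conditioning gives

$$\mathbb E_{\mathbb Q_k}\big[(d\mathbb Q/d\mathbb Q_k)^{\theta'}\big]\le\exp\big(2\theta'(\theta'-1)mA^2/R^2\big)\le C.$$

Hölder's inequality and summation over $k$ now yield $\mathbb E_{\mathbb Q}Z=o(m)$.

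Consider $\omega$ together with the run stopped just after $x_\tau$ is selected, or with the complete run if $\tau=\infty$. By the chain rule, the Kullback–Leibler divergence of its law under $\mathbb Q$ from its law under $\mathbb P$ is at most $A^2\mathbb E_{\mathbb Q}Z/(2R^2)=o(1)$. The total variation is thus $o(1)$. Together with (8), this proves (a).

For (b), suppose first that $\tau\le T$. Then $\sum_{t\le\tau}\beta_tc_t=K_0T$. Since

$$\rho_g\ge\rho_k-\sqrt d\,(|W_k|+|H_k|)\ge\rho_k-\sqrt d\,(3+|H_k|^2),$$

we obtain $\sum_{t\le\tau}\rho_g(x_t)\ge2T-\sqrt d\,Z$. If $\tau=\infty$, then (8) gives $\sum_{t\le T}\rho_g(x_t)\ge T/8$.

As $\mathbb E_{\mathbb Q}Z=o(T)$, the event $\sum_{t\le\min\{\tau,T\}}\rho_g(x_t)\ge T/8$ has $\mathbb Q$-probability $1-o(1)$. It depends only on $\omega$ and the stopped run, so it also has $\mathbb P$-probability $1-o(1)$. ■

### C. The threshold

*Theorem 2:* Let $d\ge4$, $\nu>1$ and $0<\kappa<\kappa_d$, with $\kappa_d$ given by (1). For all small $\varepsilon$ and all large $T$,

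$$N^\star(\varepsilon)\ge c\,\varepsilon^{-2-\kappa},\qquad V_T^\star\ge c\,T^{(1+\kappa)/(2+\kappa)}.$$

*Proof:* Set $q=2/(\kappa(2\nu+1))$, so that $q>(d^2-3)/(d-3)^2$. Choose $p$ slightly above $d/(d-3)$. Then $1<p<q$ and

$$p(d-3)>d,\qquad q(d-3)>p(d-1)+1.\tag{9}$$

The terms of (6) satisfy $|H_k|^2\le C(w^{-2}\mathbf 1_{E_w}+b^{-2}\mathbf 1_{E_b})$. Lemma 4 gives

$$h_k\le C\big[w^{-2}(w/b)^{(d-1)/\theta}+b^{-2}(bL)^{(d-1)/\theta}\big].$$

By (9), this is $o(1/L)$ for some fixed $\theta>1$. Hence Lemma 5(a) applies.

It remains to choose $A$ so that $Ag\in\mathcal F$. Extend $\zeta$ and the three weights constantly beyond $s\in[0,1]$, and multiply $g$ by a fixed compactly supported smooth cutoff equal to one near $X$. For every integer $j\ge1$, all derivatives of order at most $j$ are bounded by

$$C_j\big[(w+|y-\zeta(s)|)^{-j}+(w+|y|)^{-j}\big].$$

Indeed, the thread varies at scale $w$ within distance $2w$ of $\zeta$. The beads vary at scale $b$ within distance $5b$. The derivatives of order $i\ge1$ of the guide are $O((w+|y-\zeta|)^{1-i})$. These statements use $|\zeta^{(i)}|\le C_iL^{i-1}$ and $L\le1/b$. The second summand covers the base.

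Integration gives $\|g\|_{H^j}\le C_jw^{(d-1)/2-j}$ whenever $2j>d-1$. This includes $j=\lfloor\nu+d/2\rfloor$ and the next integer. Hölder's inequality in (2) then gives $\|g\|_{H^{\nu+d/2}}\le Cw^{-\nu-1/2}$. We may therefore take

$$A=cw^{\nu+1/2}=cL^{-1/\kappa},\qquad\text{for which}\qquad(L-1)m\asymp A^{-2-\kappa}.$$

For the first claim, choose the largest $L$ with $A/4>\varepsilon$, so that $A\asymp\varepsilon$. An algorithm making $(L-1)m$ queries then fails with probability $1-o(1)$, on average over $\omega$. For the second claim, choose the smallest $L$ with $(L-1)m\ge T$. Then $A\asymp T^{-1/(2+\kappa)}$, and $\mathbb EV_T\ge cAT$ for some $\omega$. ■

Theorems 1 and 2, together with (4), give the threshold.

*Corollary 2:* Let $\nu>1$. If $d\le3$, then $N^\star(\varepsilon)=\tilde\Theta(\varepsilon^{-2})$. If $d\ge4$, then $\varepsilon^2N^\star(\varepsilon)$ grows at least as a positive power of $1/\varepsilon$.

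*Remark 1:* Corollary 2 also holds for the class of functions on the cube with prescribed positive bounds on the gradient and on its Lipschitz constant. That class satisfies the conclusions of Lemma 1 with $\nu=2$, which is all that Theorem 1 uses. It also contains a Matérn ball with $\nu=3$.

## V. Cumulative Violation in Dimension Three

When $d=3$, a slice can be scanned with $\tilde O(\varepsilon^{-2})$ queries. However, $V_T$ charges each query at least its residual. We now corrugate the background, so that the places where a scan is informative are also steep.

Take $d=3$, $p=6$ and $q=16$. Then $b/w$ is an integer, so the coordinates of every $z_k$ lie in $100w\mathbb Z$. Within each stage, let $s_0$ be the start of phase 2, and define $\alpha$ by

$$1-\alpha(s)=(1-\sigma_2(s))\exp\Big(-3\int_{s_0}^s\sigma\big((r-s_0)/w\big)\,dr\Big).$$

This choice meets the requirements of Section IV-A. For $s\ge s_0+w$ it gives $(1-\alpha)'\le-3(1-\alpha)$, and hence

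$$\partial_sg^{\rm old}\le0.\tag{10}$$

Fix a smooth $100$-periodic function $\chi$ with $\chi'=1$ on $[-20,20]$. Within each stage, set

$$\mu_0=1-\sigma_3+\sigma_7,\qquad\mu_1=\sigma_5-\sigma_7,\qquad\mu_2(s)=\alpha(s-w)(1-\sigma_5(s)),$$

except that $\mu_0=\sigma_7$ in stage 1. For a small constant $c_1>0$, define a fine and a coarse corrugation by

$$\Phi_w=\frac{c_1}L\big(\mu_1\chi(y_1/w)+\mu_2\chi(y_2/w)\big),\qquad\Phi_b=\frac{c_1}L\mu_0\big(\chi(y_1/b)+\chi(y_2/b)\big).$$

In stage $k$, let $z=z_{k-1}$ in phases 1–4 and $z=z_k$ in phases 5–8. The new objective is

$$\tilde g=g+\Big(1-\phi\big(\tfrac{y-\zeta}{2w}\big)\Big)\Phi_w+\Big(1-\phi\big(\tfrac{y-z}{8b}\big)\Big)\Phi_b.\tag{11}$$

It is smooth, because $\mu_0=0$ where $z$ switches and the formulas match between stages.

*Lemma 6:* For small $c_1$ and large $L$, we have $\rho_{\tilde g}\ge1/4$ on $X\setminus\mathcal T$.

*Proof:* Outside the supports of the two added terms, apply Lemma 3. At a point $x$ of those supports, $s>0$ and at least one of the following holds:

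(i) $s$ lies in phases 2–7, $s\ge s_0+w$, and $|y-\zeta|\ge2w$;

(ii) $s$ lies in phases 1–3 or 7–8, and $|y-z|\ge8b$.

In both cases, the thread and the new bead vanish near $x$. In case (ii), so do the old bead and the guide. In case (i), (10) applies. Since $|\mu_i'|\le CL$, we can choose $c_1$ so that derivatives falling on the $\mu_i$ contribute at most $1/4$.

If $\zeta'(s)=0$, or (ii) holds, or $|y|\ge1/4$, then the motion of $\zeta$ contributes nothing. Hence $\partial_s\tilde g\le-3/4$, and decreasing $s$ is feasible.

Otherwise, $s$ lies in phase 4 or 6 and $|y|<1/4$. There the beads and $\Phi_b$ vanish, and $\Phi_w$ depends only on the coordinate in which $\zeta$ is not moving. The derivative along $(1,\zeta')$ thus annihilates the guide, the fine cutoff and $\Phi_w$. It is at most $-3/4$ on the base. The opposite direction is feasible, so (3) gives the claim. ■

*Theorem 3:* Let $d=3$ and $\nu>1$. For all large $T$,

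$$V_T^\star\ge c\,T^{\frac12+\frac1{64\nu+98}}.$$

*Proof:* Regroup the terms of (11). Add $\Phi_w+\Phi_b$ to the base. Add $-\phi((y-\zeta)/(2w))\Phi_w$ to the thread, and add $-\phi((y-z)/(8b))\Phi_b$ to the bead centered at $z$. Define $M_k$, $W_k$ and $H_k$ from these terms as in (7).

We bound each hidden term, on stages $j\ge k$, in terms of $\rho_k$. All hidden terms are supported in $|y|<1/4$. There $\rho_k$ dominates the $\ell_1$ norm of the two $y$-components of $M_k$.

*Hidden beads.* A hidden bead is supported in phases 1–3 or 7–8, within $16b$ of its center. Its value and gradient are at most $C(1+\mu_0/b)$, since $\mu_0=1$ wherever its plateau has positive weight.

In these phases, $\mu_i=0$ for some $i\in\{1,2\}$. Moreover $\chi'(y_i/b)=1$, because the center lies in $100b\mathbb Z^2$. The corresponding component of $M_k$ is therefore at least $c_1\mu_0/(Lb)-1/2$. The magnitude of the bead term is thus at most both $CL(1+\rho_k)$ and $C/b$. Its square is at most

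$$C(1+\rho_k)(L/b)\mathbf 1_{E_b}.$$

This bound also covers the guide on stages $j>k$.

*The thread in phases 2–6.* Here $\alpha\le\mu_1+\mu_2+CLw$. The value and gradient of the thread term are therefore at most $C(L+(\mu_1+\mu_2)/w)$.

For $i\in\{1,2\}$, we have $\zeta_i\in100w\mathbb Z$ whenever $\mu_i>0$. Hence $\chi'(y_i/w)=1$ for these $i$ on $E_w$. On this event, the coarse corrugation either has nonnegative slopes or is canceled by the revealed bead. The plateau of that bead has zero $y$-gradient there.

The two $y$-components of $M_k$ consequently sum to at least $c_1(\mu_1+\mu_2)/(Lw)-1$. The magnitude of the thread term is thus at most both $CL(1+\rho_k)$ and $C/w$. Its square is at most

$$C(1+\rho_k)(L/w)\mathbf 1_{E_w}.$$

*The thread in phases 7–8.* Here $\mu_0+\mu_1=1$, and the revealed bead is absent. On $E_w$, every active corrugation has $\chi'=1$, so $1+\rho_k\ge c/(Lb)$. The thread term has magnitude at most $C/w$. Its square is at most

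$$C(1+\rho_k)(Lb/w^2)\mathbf 1_{E_w}.$$

Combining the three bounds with Lemma 4 gives

$$\frac{h_k}{1+\rho_k}\le C\Big[\frac Lb(bL)^{2/\theta}+\frac Lw\Big(\frac wb\Big)^{2/\theta}+\frac{Lb}{w^2}(wL)^{2/\theta}\Big].$$

At $\theta=1$, each summand equals $L^{-3}$. For a fixed $\theta>1$ close enough to one, the right side is therefore $o(L^{-2})$. Together with Lemma 6, this verifies the hypotheses of Lemma 5(b).

Finally, all derivatives of $\tilde g$ of order $j$ are $O(w^{-j})$. Extension and interpolation as in Theorem 2 give $\|\tilde g\|_{H^{\nu+3/2}}\le Cw^{-\nu-3/2}$. Hence $A\tilde g\in\mathcal F$ for $A=cL^{-16\nu-24}$. Choose the smallest $L$ with $(L-1)m\ge T$. Then $T\asymp L^{32\nu+49}$, and

$$V_T^\star\ge cAT\ge c\sqrt{LT}\ge c\,T^{\frac12+\frac1{64\nu+98}}.\qquad■$$

## VI. Conclusion

For Matérn objectives with $\nu>1$ on a cube, values and gradients observed in Gaussian noise yield an $\varepsilon$-KKT pair in $\tilde O(\varepsilon^{-2})$ queries exactly when $d\le3$. For $d\ge3$, no algorithm can improve the cumulative violation bound of [1] to $\tilde O(\sqrt T)$, even if it gives up regret altogether. Dimension three separates the two criteria: a stationary point can be found at nearly the parametric rate, but the search must incur polynomially more than $\sqrt T$ violation in the worst case.

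Our bounds do not determine the exponent of $N^\star$ for $d\ge4$ or that of $V_T^\star$ for $d\ge2$. In particular, it remains open whether $\tilde O(\sqrt T)$ cumulative violation is attainable in the plane.
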